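# A Short Proof of the Distribution-Free Pricing Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A seller with unit cost $c\ge0$ posts one price, knowing only the mean $\mu\ge c$ and the standard deviation $\sigma>0$ of a nonnegative valuation. Chen, Hu, and Perakis (2022) find the price with the best worst-case profit, together with profit bounds and a performance guarantee. We give a short, self-contained proof. ***Academic/practical relevance:*** The established route takes a worst-case demand bound and then solves an optimization problem over prices. We replace that optimization by an identity. ***Methodology:*** The proof uses one application of the Cauchy–Schwarz inequality and one factorization. It needs no derivative, dual program, or quoted tail bound. ***Results:*** We recover theorems 1 and 2 of Chen et al. in full. The same inequality also yields their minimax relative regret theorem and, when $\mu>c$, the exact performance guarantee of the maximin price. ***Managerial implications:*** The identity tells the seller how much guaranteed profit is lost at any other price between the cost and the mean.

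**Keywords:** robust pricing • maximin profit • relative regret • moment bounds

## 1. Introduction

We consider a seller who must post a price when only the first two moments of the customer valuation are available. Chen et al. (2022) show that the best protection against the worst distribution is to price $k^*$ standard deviations below the mean, where $k^*$ is an explicit sum of two cube roots. They determine the profit that this price guarantees and compare it with an upper bound on the profit of a fully informed seller.

We derive these results from two elementary facts. The first is the Cauchy–Schwarz inequality applied to consumer surplus, which says that a large surplus requires many buyers. The second is the factorization
$$k^3-3kt^2+2t^3=(t-k)^2(2t+k).$$
For $k=k^*$, this polynomial is, up to a positive factor, the guaranteed profit lost by discounting $t$ standard deviations instead of $k^*$. Its zero at $t=k^*$ gives the profit bound, and its sign gives global optimality and uniqueness. The whole proof is Section A.1 of the appendix.

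### 1.1. Contributions

Our contribution is the proof, because the robust prices are known. First, we remove the optimization over prices. Done by calculus, this step requires differentiating a rational function, solving a cubic, showing that the root is a global maximizer, and substituting it back. One identity replaces these operations. The earlier route was already short, and we keep its two probabilistic ingredients: the demand bound, which we prove in one line, and the two-point distributions.

Second, the line that bounds demand also bounds the surplus per buyer. The relative regret criterion therefore needs no further probabilistic tool, whereas earlier proofs use duality or a separate inequality for conditional expectations.

## 2. Literature Review

The closest earlier work is by Azar and Micali (2012, 2013), who obtain the maximin price for zero cost, and Chen et al. (2022), who allow a nonnegative cost. Both bound demand by a Chebyshev-type inequality and maximize the resulting profit bound. This is the shortest earlier route that we know.¹ Carrasco et al. (2018) treat the zero-cost price within a study of general mechanisms. More recent derivations address broader models with heavier tools. Van Eck et al. (2024) add a bound on the support and use primal–dual methods. Van Eck et al. (2026) solve the problem for finite menus through first-order conditions and a dual solution, recovering the posted price as a special case.

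For relative regret, Chen et al. (2022) linearize a fractional program and solve its dual. Giannakopoulos et al. (2019, lemma 2 and theorem 1) give a direct proof for zero cost, which combines Cantelli's inequality with a conditional expectation bound of Mallows and Richter (1969). Van Eck et al. (2025) generalize that approach and explain how to include a cost. Our Proposition 1 is the formula of Giannakopoulos et al. with a cost, and we borrow their split into lower and higher competing prices. In contrast to their proof, ours reads both estimates from the same inequality.

Our tools are classical. The demand bound is due to Cantelli (1928), its derivation here is the familiar second-moment argument, and its two-point extremal distributions are standard. Gallego and Moon (1993) use the Cauchy–Schwarz inequality in the same spirit to shorten the proof of Scarf's newsvendor rule. The factorization above is the arithmetic–geometric mean inequality for $k^3,t^3,t^3$ with its remainder. As we recall, Ma and Simchi-Levi (2015) also pair Cantelli's inequality with an arithmetic–geometric mean estimate, to obtain an approximate guarantee for bundles.

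## 3. The Model

Fix $\mu>0$ and $\sigma>0$. Let $\mathscr F$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and standard deviation $\sigma$. If the valuation $V$ has distribution $F$, the profit at price $p$ and the full-information profit are
$$\pi(p;F)=(p-c)\mathsf P(V\ge p),\qquad \Pi(F)=\sup_p\pi(p;F).$$
The assumption of Chen et al. (2022) is in force throughout.

**Assumption (P).** $0\le c\le\mu$.

Put $\tau=(\mu-c)/\sigma$ and $\gamma=c/\mu$. Because $\mathsf P(V>\mu)>0$, we have $\Pi(F)>0$ for all $F\in\mathscr F$.

Write $D(t)=t^2/(1+t^2)$. For $0<t\le\mu/\sigma$, let $F_t$ be the distribution of
$$V=\begin{cases}\mu-t\sigma&\text{with probability }1-D(t),\\ \mu+\sigma/t&\text{with probability }D(t).\end{cases}$$
Both values are nonnegative. The variable $(V-\mu)/\sigma$ has mean $(-t+t)/(1+t^2)=0$ and second moment $(t^2+1)/(1+t^2)=1$. Hence $F_t\in\mathscr F$.

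### 3.1. The Maximin Profit Criterion

Under this criterion, the seller maximizes $\inf_{F\in\mathscr F}\pi(p;F)$. Using real cube roots, define
$$k^*=\sqrt[3]{\tau+\sqrt{\tau^2+1}}+\sqrt[3]{\tau-\sqrt{\tau^2+1}},\qquad p^*=\mu-k^*\sigma,$$
$$L=\mu-c-\tfrac32k^*\sigma,\qquad U=\mu-\frac{\tau^2}{1+\tau^2}\,c.$$
The next two statements are theorems 1 and 2 of Chen et al. (2022), with uniqueness made explicit.

**Theorem 1 (Profit Bounds).**

(a) *Every $F\in\mathscr F$ satisfies $\Pi(F)\le U$.*

(b) *We have $k^*\ge0$, and every $F\in\mathscr F$ satisfies $\Pi(F)\ge\pi(p^*;F)\ge L$. For small $\epsilon>0$, the distribution $F_{k^*+\epsilon}$ belongs to $\mathscr F$, and $\pi(p^*;F_{k^*+\epsilon})\to L$ as $\epsilon\searrow0$.*²

**Theorem 2 (Optimality and Guarantee).** *The price $p^*$ maximizes $\inf_{F\in\mathscr F}\pi(p;F)$ and is the only maximizer if $\mu>c$. Every $F\in\mathscr F$ satisfies $\pi(p^*;F)/\Pi(F)\ge\rho\equiv L/U$.*

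When $\mu>c$, factoring $\mu-c$ out of $L$ and $U$ gives the forms printed by Chen et al.:
$$L=(\mu-c)\Big(1-\frac{3k^*}{2\tau}\Big),\qquad \rho=\frac{1-\frac{3}{2\tau}k^*}{1+\frac{\gamma}{(1-\gamma)(1+\tau^2)}}.$$
When $\mu=c$, these forms are undefined, and ours give their limits $L=\rho=0$.

The proof also measures the loss from choosing another price.

**Corollary 1 (Cost of Mispricing).** *If $p=\mu-t\sigma$ with $0\le t<\tau$, then*
$$\inf_{F\in\mathscr F}\pi(p;F)=L-\frac{\sigma(t-k^*)^2(2t+k^*)}{2(1+t^2)}.$$

The demand bound that we retain is unavoidable, in the sense that Theorem 1(b) implies it. Let $X$ be bounded below, with mean zero and variance one, and let $k>0$. Take $V=\mu+X$ and $c=\mu-(k^3+3k)/2$, with $\mu$ large enough to make both nonnegative. Then $k^*=k$, and Theorem 1(b) reads $\mathsf P(X\ge-k)\ge k^2/(1+k^2)$. This is Cantelli's inequality for $X$.

## 4. An Alternative Robust Criterion

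We now evaluate a price by the share of the full-information profit that it guarantees,
$$R(p)=\inf_{F\in\mathscr F}\frac{\pi(p;F)}{\Pi(F)}.$$
Its worst relative regret is $1-R(p)$. Nothing in this section is needed for Theorems 1 and 2.

**Proposition 1 (Exact Guarantee).** *Suppose $\mu>c$. If $p=\mu-t\sigma$ with $0<t<\tau$, then*
$$R(p)=\min\Big\{D(t),\ \frac{\tau-t}{\tau+1/t}\Big\},$$
*and this value is approached under $F_{t+\epsilon}$ as $\epsilon\searrow0$. In particular,*
$$R(p^*)=\frac{(k^*)^2}{(k^*)^2+2}>\frac{(k^*)^2}{(k^*)^2+3}\ge\rho.$$

For example, $\tau=2$ gives $k^*=1$. The maximin price then guarantees exactly one-third of the full-information profit, whereas $\rho$ is at most one-quarter. Equating the two terms in the minimum leads to theorem 3 of Chen et al. (2022).

**Theorem 3 (Relative Regret).** *The worst relative regret is minimized by $\bar p=\mu-\bar k\sigma$, where*
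$$\bar k=\sqrt[3]{\tau/2+\sqrt{(\tau/2)^2+(2/3)^3}}+\sqrt[3]{\tau/2-\sqrt{(\tau/2)^2+(2/3)^3}}\ge0.$$
*The minimum equals $1/(1+\bar k^2)$ and is approached under $F_{\bar k+\epsilon}$ as $\epsilon\searrow0$.*

## 5. Concluding Remarks

The single-product maximin results of Chen et al. (2022) follow from one inequality for consumer surplus and one polynomial identity. The same inequality, with a second identity, settles relative regret. We have not revisited their results on absolute regret, alternative information structures, or bundling.

## Appendix. Proofs

### A.1. Proof of Theorems 1 and 2 and Corollary 1

**The inequality.** Let $F\in\mathscr F$ and $p=\mu-t\sigma$ with $t\ge0$. The consumer surplus $S=\mathsf E[(V-p)\mathbf 1_{\{V\ge p\}}]$ is at least $\mathsf E[V-p]=t\sigma$. Since $\mathsf E[(V-p)^2]=(1+t^2)\sigma^2$, the Cauchy–Schwarz inequality gives
$$t^2\sigma^2\le t\sigma S\le S^2\le(1+t^2)\sigma^2\,\mathsf P(V\ge p).\tag{1}$$
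Thus $\mathsf P(V\ge p)\ge D(t)$.

**The identity.** Write $k=k^*$. Its two cube roots have product $-1$, and their cubes sum to $2\tau$. Hence $k^3+3k=2\tau$, and so $L=\sigma k^3/2$. Substituting for $\tau$ and $L$ gives
$$L-\sigma(\tau-t)D(t)=\frac{\sigma(k^3-3kt^2+2t^3)}{2(1+t^2)}=\frac{\sigma(t-k)^2(2t+k)}{2(1+t^2)}.\tag{2}$$
The cubic also shows that $0\le k\le2\tau/3$. Therefore $p^*\ge(\mu+2c)/3$, which is positive and at least $c$.

**Theorem 1(a).** Since $V\ge0$, every price $p$ satisfies
$$(p-c)\mathbf 1_{\{V\ge p\}}\le(V-c)^+\le V-c\,\mathbf 1_{\{V\ge c\}}.$$
Taking expectations and using (1) at $t=\tau$ gives $\pi(p;F)\le\mu-cD(\tau)=U$.

**Theorem 1(b).** By (1) and (2) at $t=k$, we have $\pi(p^*;F)\ge\sigma(\tau-k)D(k)=L$.

Now take any $p=\mu-t\sigma\in(0,\mu]$. For $0<\epsilon\le p/\sigma$, we have $F_{t+\epsilon}\in\mathscr F$, and only its high-valuation customers buy. Hence
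$$\pi(p;F_{t+\epsilon})=\sigma(\tau-t)D(t+\epsilon)\longrightarrow\sigma(\tau-t)D(t)\quad\text{as }\epsilon\searrow0.\tag{3}$$
At $p=p^*$, this limit is $L$.

**Theorem 2.** By (2), the limit in (3) is strictly below $L$ at every other price in $(0,\mu]$. The remaining prices guarantee at most zero: a price $p\le0$ has no positive margin, and a price $p>\mu$ satisfies $\pi(p;F_\epsilon)\le(p-c)D(\epsilon)\to0$. Since $L=\sigma k^3/2$ is nonnegative, and positive when $\mu>c$, optimality and uniqueness follow. Dividing the bounds of Theorem 1 gives the guarantee $L/U$.

**Corollary 1.** By (1) and (3), the infimum is $\sigma(\tau-t)D(t)$. Now apply (2). ∎

### A.2. Proof of Proposition 1

Let $q=\mathsf P(V\ge p)$, so that $\pi(p;F)=\sigma(\tau-t)q$. Inequality (1) gives both $q\ge D(t)$ and $S\le\sigma(t+1/t)q$.

A competing price $z\le p$ earns at most $p-c\le\pi(p;F)/D(t)$. A competing price $z>p$ earns
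$$(p-c)\mathsf P(V\ge z)+(z-p)\mathsf P(V\ge z)\le\pi(p;F)+S\le\sigma(\tau+1/t)q.$$
Hence $R(p)$ is at least the stated minimum.

Under $F_{t+\epsilon}$, pricing at the low and high valuations earns, in the limit, $\sigma(\tau-t)$ and $\sigma(\tau+1/t)D(t)$, respectively. Dividing the limit in (3) by these two profits shows that the minimum is approached.

For $k=k^*$, the relation $2\tau=k^3+3k$ gives
$$\tau-k=\frac{k(1+k^2)}2,\qquad \tau+\frac1k=\frac{(1+k^2)(2+k^2)}{2k}.$$
Their ratio is $k^2/(k^2+2)$, which is less than $D(k)$. Finally, $U\ge\mu-c$ gives $\rho\le L/(\mu-c)=k^2/(k^2+3)$. ∎

### A.3. Proof of Theorem 3

Write $k=\bar k$. Its two cube roots have product $-2/3$, and their cubes sum to $\tau$. Hence $k^3+2k=\tau$ and $k\ge0$.

A price $p\le c$ has $R(p)\le0$. So does a price $p\ge\mu$, because $\pi(p;F_\epsilon)\le(p-c)D(\epsilon)$ while $\Pi(F_\epsilon)\ge(\sigma/\epsilon)D(\epsilon)$. If $\mu=c$, this covers all prices, and $\bar p=c$ has regret one under every distribution, as claimed.

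If $\mu>c$, then $0<k<\tau$, and Proposition 1 applies to the remaining prices $\mu-t\sigma$ with $0<t<\tau$. For $t<k$, we have $D(t)<D(k)$. For $t\ge k$,
$$D(k)-\frac{\tau-t}{\tau+1/t}=\frac{(1+k^2)t^2-\tau t+k^2}{(1+k^2)(1+\tau t)}=\frac{(t-k)\big((1+k^2)t-k\big)}{(1+k^2)(1+\tau t)},$$
which is zero at $t=k$ and positive for $t>k$. Thus $\bar p$ maximizes $R$, and its worst relative regret is $1-D(k)=1/(1+k^2)$. Proposition 1 shows that this value is approached under $F_{k+\epsilon}$. ∎

## Endnotes

¹ We have not consulted the online appendix of Chen et al. (2022) or the full proofs of Azar and Micali. Our description of them rests on the main text of Chen et al. and on the accounts in Giannakopoulos et al. (2019) and van Eck et al. (2025).

² Tightness concerns the profit at the price $p^*$. When $\mu>c$, the full-information profit under these distributions does not tend to $L$, because pricing at the low valuation earns $p^*-c>L$ in the limit.
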